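# How Strong Must Residual Connections Be? The Cost of Training Deep Transformers by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual connections are believed to make deep Transformers trainable by preventing rank collapse, but rank collapse has mostly been analyzed at initialization. We determine how the cost of training depends on the depth $L$ and the residual coefficient $\beta$. The model has multi-head softmax attention, feedforward networks, normalization and standard Gaussian initialization, and all layers are trained. For an explicit exponent $E=E(L,\beta)$, gradient descent converges linearly to a global minimum, with width and time polynomial in $Le^{E}$. Conversely, at every width between $L^{C}$ and $e^{cE}$, the loss drops to that of a collapsed predictor and stays there for $e^{cE}$ steps. The lower bound also covers warm-up, clipping and line search. With bidirectional attention, the cost is therefore $\exp(\Theta(3^L))$ without residual connections and $\exp(\Theta(L))$ for the original Post-LN design. It is polynomial exactly when $\beta^2=\Omega(L/\log L)$. Pre-LN Transformers have polynomial cost without rescaling.

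**Index Terms:** Transformer, residual connections, rank collapse, gradient descent, lower bounds.

## I. Introduction

Transformers [2] underlie most large models of language and vision, and much of their power comes from depth. Experience shows that the placement and strength of the residual connections decide whether a deep Transformer can be trained [3], [4]. A theory of this effect has to show both that training succeeds with adequate residual connections and that it fails without them.

Convergence theory addresses the first half. Finite-width guarantees are available for shallow models [5], [6]. Infinitely deep mean-field models converge locally when their tangent kernel is nondegenerate [7], [8]. For pre-normalized multi-layer models, gradient descent approaches a stationary point [9].

Evidence for the second half comes from rank collapse. Without residual connections, the tokens of a sequence merge doubly exponentially fast in depth [10]. Masks, normalization and skip strength change this rate [12], [13]. Noci et al. [11] showed that collapse makes query and key gradients vanish at initialization, and that scaling the branches by $1/\sqrt L$ prevents it. They also raised the possibility that the first, uncollapsed layers restore the rank during training, and studied it by experiment. Recent work [14] analyzes why such repair fails in causal Post-LN models and observes a loss floor. These papers do not bound the training time from below. A bound of that kind is known for one-dimensional deep linear networks [15].

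Our starting point is the work of Qin, Zhou, Jiang and Zhu [1]. They give a local linear rate for a single-layer Transformer and note that it degenerates under rank collapse unless a residual connection is present. In their experiments, convergence improves as the residual coefficient $\beta$ grows. A guarantee that degenerates does not prove that training is slow, however, and a single layer does not reveal the role of depth.

**Our contribution:** We prove upper and lower bounds on the cost of training that match up to constants in the exponent and powers of $L$, uniformly over $0\le\beta\le L$. The cost is the squared width times the number of steps, minimized over widths above a fixed power of $L$. The dataset is fixed and the depth grows. Special cases are listed below.

| Residual connection | Bidirectional attention | Causal attention |
|---|---|---|
| none ($\beta=0$) | $\exp\Theta(3^L)$ | $\exp\Theta(L)$ |
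| $\beta=1/L$ | $\exp\Theta(L\log L)$ | $\exp\Theta(L)$ |
| original Post-LN ($\beta=1$) | $\exp\Theta(L)$ | $\exp\Theta(L)$ |
| $\beta=L^a$, $0<a<1/2$ | $\exp\Theta(L^{1-2a})$ | $\exp\Theta(L^{1-2a})$ |
| $\beta^2=\Omega(L/\log L)$, or Pre-LN | $L^{O(1)}$ | $L^{O(1)}$ |

Several tools come from earlier work. Bounding the gradient through one layer's features follows [1], [5], [20], and the infinite-head kernel appears in [19]. Splitting vectors into chunks and isolating sparse perturbations are ideas of Allen-Zhu, Li and Song [16]. Our path-length estimate adapts the Łojasiewicz argument of [17]. The main new steps are two-sided estimates on the kernel, uniform in $\beta$, and a proof that collapse holds on a whole ball of parameters at polynomial width.

### A. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $|\cdot|_\infty$ for the largest absolute entry. Row $i$ of $X$ is $X(i)$, and $X^{\circ j}$ is the entrywise power. Positive constants $c,C$ may change from line to line. They may depend on the dataset, the activation, the head dimension and the parameter $\sigma$ in (4), but not on $L$, $\beta$ or the width.

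## II. Problem Setting

The data are $P$ distinct sequences of $M\ge2$ unit vectors in $\mathbb R^{d_0}$, called tokens. Each of the $n=MP$ positions has an arbitrary label, and the labels are the rows of $Y\in\mathbb R^{n\times d_y}$. At width $d$, we pad the tokens with zeros and multiply them by $\sqrt d$ to obtain $U_0\in\mathbb R^{n\times d}$.

The network has $L\ge2$ blocks and thus $2L$ sublayers. The normalization $\mathsf N$ maps each row $u$ to $\sqrt d\,u/\|u\|$. With $X_k=\mathsf N(U_k)$, the model is
$$H_k=X_{k-1}W_k,\qquad U_k=S(U_{k-1})+\sqrt\omega\,g_k(H_k)O_k,\qquad F=X_{2L}W_U. \tag{1}$$

- **Self-attention** ($k$ odd). Here $W_k\in\mathbb R^{d\times3d}$ and $O_k\in\mathbb R^{d\times d}$. There are $d/r$ heads of fixed dimension $r$. On each sequence, $g_k$ maps the columns $(Q,K,V)$ of a head to $AV$, where $A=\operatorname{softmax}(QK^\top/\sqrt r)$. A position sees its whole sequence (*bidirectional*), or itself and the earlier positions (*causal*).
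- **Feedforward network** ($k$ even). Here $W_k,O_k\in\mathbb R^{d\times d}$, and $g_k$ applies an activation $\phi$ entrywise.
- **Residual connections.** In the *Post-LN* model, $\omega=1/(1+\beta^2)$ and $S=\sqrt{1-\omega}\,\mathsf N$. Equivalently, $X_k=\mathsf N(\beta X_{k-1}+g_k(H_k)O_k)$. This is the $\beta$-model of [1] with depth and normalization added. In the *Pre-LN* model, $\omega=1$ and $S$ is the identity.
- **Initialization.** The entries of all $W_k$, $O_k$ and $W_U$ are independent $\mathcal N(0,1/d)$.

The vector $\theta$ collects all weights, and the loss is $\Phi(\theta)=\frac12\|F-Y\|^2$.

For a partition $\mathcal P$ of the positions, let $\Phi_{\mathcal P}$ be the least loss of a prediction that is constant on each class. Two partitions matter.

- The classes of $\mathcal P_{\rm opt}$ are single positions (bidirectional), or positions with the same visible prefix (causal). Every network is constant on these classes, so $\Phi\ge\Phi_{\rm opt}$.
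- The classes of $\mathcal P_{\rm col}$ are whole sequences (bidirectional), or unions of the sequences that share a first token (causal). We call $\Phi_{\rm col}$ the *collapsed loss*.

## III. Convergence Analysis

Gradient descent (GD) is the iteration $\theta_{t+1}=\theta_t-\mu\nabla\Phi(\theta_t)$. We write $\Phi_t=\Phi(\theta_t)$ and make two assumptions throughout.

**Assumption 1 (tokens).** Tokens at different indices within their sequences are different, and no two tokens are antipodal.

Generic positional encodings ensure this. Sequences may share tokens and prefixes.

**Assumption 2 (activation).** The function $\phi$ is $C^2$ and not affine, $\phi'$ and $\phi''$ are bounded, and $\mathbb E\phi(z)^2=\mathbb E\phi'(z)^2=1$ for $z\sim\mathcal N(0,1)$.

This is the critical normalization of [18]. It excludes exponential effects caused by the feedforward sublayers alone. By the Gaussian Poincaré inequality, GELU, SiLU and tanh satisfy it after a scaling and a shift.

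Set $b=\log(1+\beta^{-2})\in(0,\infty]$ for bidirectional attention and $b=1/(1+\beta^2)$ for causal attention. Define
$$E_0=1,\qquad E_{l+1}=\min\{E_l+b,\ 3E_l\}. \tag{2}$$
The exponent that governs training is
$$E=E_L=\min_{0\le l\le L}\{3^l+(L-l)b\},\qquad\text{with } 0\cdot\infty=0. \tag{3}$$
The two terms in (2) describe the two routes by which a difference $\delta$ between tokens can cross a bidirectional attention sublayer. The residual path passes $e^{-b/2}\delta$, and attention passes about $\delta^3$.

**Theorem 1 (global convergence).** There is a constant $C$ such that the following holds for the Post-LN model. Let $0\le\beta\le L$ and $d\ge(Le^E)^C$. With probability at least $1-1/d$, we have $\Phi_0\le C\log^2d$, and GD with any step size $0<\mu\le d^{-1}(Le^E\log d)^{-C}$ converges to a global minimizer, with
$$\Phi_t-\Phi_{\rm opt}\le\big(1-\mu d\,(Le^E)^{-C}\big)^t(\Phi_0-\Phi_{\rm opt}).$$
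For the Pre-LN model, the same statement holds with $E$ replaced by $0$.

### A. The Plateau

The converse applies to a wider class of methods. Fix $\sigma\in(0,1/2]$. A sequence starting at $\theta_0$ is a *descent run* if
$$\Phi_t-\Phi_{t+1}\ge\sigma\|\nabla\Phi(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|,\qquad \|\theta_{t+1}-\theta_t\|\le d^{-1/2}\|\nabla\Phi(\theta_t)\|. \tag{4}$$
The first inequality is the descent condition of [17]. The class includes GD with any step sizes up to $d^{-1/2}$ that pass Armijo's test, whether they come from warm-up, clipping or line search. For comparison, the curvature in $W_U$ alone is at least $d$, so the usual stability limit is at most $2/d$.

**Theorem 2 (collapse persists).** There are constants $c,C$ such that the following holds for the Post-LN model. Let $0\le\beta\le L$ and $L^C\le d\le e^{cE}$. With probability at least $1-1/d$, both statements below hold for all $t\le e^{cE}$.

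1. Along every descent run, rows of $X_{2L}$ in the same class of $\mathcal P_{\rm col}$ differ by at most $e^{-cE}$, and
$$\Phi_t\ge\Phi_{\rm col}-e^{-cE}.$$
2. GD with $0<\mu\le d^{-1}(L\log d)^{-C}$ is a descent run up to time $t$, and
$$\Phi_t\le\Phi_{\rm col}+e^{-cE}+(1-\mu dL^{-C})^t\,\Phi_0.$$

The network thus learns in polynomial time whatever a collapsed predictor can express, and then stalls. If all sequences begin with the same token, a causal model learns only the mean label. This is a squared-loss counterpart of the frequency loss observed in [14]. The theorem also answers the question raised in [11] for descent runs: the early layers do not restore the rank before time $e^{cE}$.

### B. A Threshold for Residual Connections

Suppose $\Phi_{\rm opt}<\Phi_{\rm col}$, which holds for generic labels, and fix a target loss strictly between them. Consider the pairs $(d,t)$, with $t\ge1$ and $d\ge L^C$ as in Theorem 2, for which some descent run reaches the target within $t$ steps with probability at least $1/2$. Let $\mathrm{Cost}(L,\beta)$ be the least value of $d^2t$ among these pairs. This is the order of the arithmetic spent on gradients per layer.

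**Corollary 1 (cost of training).** For all large $L$ and all $0\le\beta\le L$,
$$cE\le\log\mathrm{Cost}(L,\beta)\le C(E+\log L).$$
In particular, $\mathrm{Cost}(L,\beta_L)$ is polynomially bounded in $L$ if and only if $\beta_L^2=\Omega(L/\log L)$.

A residual connection of fixed strength therefore lowers the bidirectional cost from doubly exponential to exponential. The scaling proposed in [11] corresponds to $\beta=\sqrt L$. It suffices for polynomial cost, and it is necessary up to a factor $\sqrt{\log L}$.

The proofs have three parts. Appendix B shows that tokens of one sequence merge at scale $e^{-\Theta(E)}$, while different classes of $\mathcal P_{\rm col}$ stay polynomially separated. Appendices C and D transfer this to a ball of parameters at finite width. Appendix E shows that the separation makes the path to $\Phi_{\rm col}$ short, after which too little loss can be gained inside the ball to pay for leaving it.

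## IV. Conclusion

One exponent determines the cost of training a deep Transformer over the whole range of residual strengths considered here. The result has limits. Its constants, including the powers of $L$, depend on the dataset, and widths below $L^C$ are not covered. The upper bound is attained near initialization and concerns the training loss only. The lower bound does not cover methods that violate (4), as Adam, stochastic gradients and weight decay may. Whether these methods change the exponent is open.

## Appendix A: Conventions and Estimates for One Unit

Put $\Lambda=Le^E\log d$ when proving Theorem 1 (with $E=0$ for Pre-LN), and $\Lambda=L\log d$ when proving Theorem 2. We write $x\prec y$ if $x\le\Lambda^Cy$. The width hypotheses give $d\ge\Lambda^{C_0}$ for a constant $C_0$ that we choose last. Each of the finitely many factors $\Lambda^C$ below is therefore smaller than any prescribed positive power of $d$.

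A *unit* is one head or one feedforward neuron, and the superscript $h$ selects the columns of unit $h$. Let $H$ be the input of a unit on one sequence, and let $g$ be its map. Then
$$\|g(H)\|\le C(1+\|H\|),\qquad \|Dg(H)\|_{\rm op}+\|D^2g(H)\|_{\rm op}\le C(1+\|H\|)^3. \tag{5}$$

Let $\Delta$ subtract the first row of a matrix from every row. Let $A_0$ be the attention matrix with equal logits. The softmax is Lipschitz, and $A$ is unchanged when $K$ is replaced by $\Delta K$. The rows of $\Delta A$, and those of any derivative of $A$, sum to zero. Hence, for a head $H=(Q,K,V)$,
$$\|A-A_0\|\le C\min\{1,\|H\|\|\Delta H\|\},\qquad \|Dg(H)[\dot H]-A_0\dot V\|\le C\|H\|\|\Delta H\|\|\dot H\|, \tag{6}$$
$$\Delta g(H)=(\Delta A)(\Delta V),\qquad\text{and}\quad\|\Delta g(H)\|\le C\|\Delta H\|^3\ \text{ if attention is bidirectional}. \tag{7}$$
The last bound uses $\|\Delta A\|\le C\|\Delta Q\|\|\Delta K\|$. It is the cubic contraction of [10].

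## Appendix B: The Kernel Recursion

Let $\Sigma$ be an $n\times n$ correlation matrix. Give a unit of sublayer $k$ independent $\mathcal N(0,\Sigma)$ input columns, and let $\mathcal G_k(\Sigma)$ be the second-moment matrix of one output column.

For even $k$, $\mathcal G_k(\Sigma)=\kappa(\Sigma)$ entrywise. Here $\kappa(t)=\sum_j\kappa_jt^j$, and $\kappa_j$ is the square of the $j$-th normalized Hermite coefficient of $\phi$. Assumption 2 gives $\kappa(1)=\kappa'(1)=1$ and $\kappa''(1)<\infty$. Infinitely many $\kappa_j$ are positive, because $\phi$ is not a polynomial. Thus $\kappa_0=\sum_{j\ge2}(j-1)\kappa_j\in(0,1)$. On $[-1,1]$,
$$\kappa(t)-t=(1-t)\sum_{j\ge2}\kappa_j\sum_{i<j}(1-t^i)\ge c(1-t)^2. \tag{8}$$

For odd $k$, $\mathcal G_k(\Sigma)=\mathbb E[A\Sigma A^\top]$, where $A$ is row-stochastic with one diagonal block per sequence. Write $\Sigma$ as the Gram matrix of unit vectors $x_i\in\mathbb R^n$. Then $\mathcal G_k(\Sigma)_{ij}=\mathbb E\langle f_i,f_j\rangle$, where
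$$f_i=\nabla\mathcal Z_i(W_Kq_i/\sqrt r),\qquad q_i=W_Q^\top x_i,\qquad \mathcal Z_i(w)=\log\sum_{m\text{ visible from }i}e^{\langle w,x_m\rangle},$$
and $W_Q,W_K$ are standard Gaussian $n\times r$ matrices.

The map $\mathcal G_k$ is Lipschitz by (T3) of Appendix F. Since $\nabla\mathcal Z_i(sx_i)\to x_i$ as $s\to\infty$, its diagonal entries are positive. By compactness, they lie in $[c,1]$ for all $\Sigma$.

Define
$$\mathcal T_k(\Sigma)=D\big[(1-\omega)\Sigma+\omega\,\mathcal G_k(\Sigma)\big]D,$$
where the diagonal matrix $D\succeq I$ restores the unit diagonal. For even $k$ this equals $\psi(\Sigma)$, with $\psi(t)=(1-\omega)t+\omega\kappa(t)=\sum_j\psi_jt^j$. Let $\Sigma_0$ be the Gram matrix of the data, and let $\Sigma_k=\mathcal T_k(\Sigma_{k-1})$.

Let $\delta(\Sigma)$ be the largest distance $\|x_i-x_j\|$ within a sequence. Choose one representative in each class of $\mathcal P$, taking first positions for $\mathcal P_{\rm col}$. Let $\lambda(\Sigma;\mathcal P)$ be the least eigenvalue of the submatrix on these representatives.

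**Lemma 1.** Uniformly in $0\le\beta\le L$:

- (a) $\delta(\Sigma_k)\le Ce^{-c\omega k}$ and $\delta(\Sigma_k)\le C\exp(-cE_{\lfloor k/2\rfloor})$;
- (b) $\lambda(\Sigma_{2L};\mathcal P_{\rm col})\ge L^{-C}$;
- (c) $\lambda(\Sigma_{2L};\mathcal P_{\rm opt})\ge(Le^E)^{-C}$.

**Proof.**

**Step I: The first block separates the data.** Take $\Sigma=\Sigma_0$, and take $i,j$ in different classes of $\mathcal P_{\rm opt}$. Suppose $f_i=tf_j$ almost surely for some $t\ne0$. By continuity, this holds for all $W_Q,W_K$.

If $x_i=x_j$, then $\nabla\mathcal Z_i=t\nabla\mathcal Z_j$ everywhere, and taking $w=sx_i$ with $s\to\infty$ gives $t=1$. Distinct exponentials are linearly independent, so $i$ and $j$ see the same tokens. By Assumption 1 they lie in one class, a contradiction.

If $x_i\ne x_j$, these vectors are linearly independent. When both positions see only themselves, $f_i=x_i$ and $f_j=x_j$ are not proportional. Otherwise, say $i$ sees two tokens. Choose $W_Q$ with $q_j=0\ne q_i$ and vary $W_K$. Then $f_j$ is constant and $f_i$ is not, again a contradiction.

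The $2\times2$ submatrix of $\mathcal G_1(\Sigma_0)$ on $\{i,j\}$ is therefore positive definite, and $1-|(\Sigma_1)_{ij}|\ge c\omega$. Lemma 6, applied with a fixed degree $j\ge n$ for which $\kappa_j>0$, gives
$$\lambda\big(\kappa(\Sigma_1)-\kappa_0\mathbf 1\mathbf 1^\top;\mathcal P_{\rm opt}\big)\ge c\,\omega^n\ge L^{-C}. \tag{9}$$

**Step II: An invariant that attention preserves.** For $R\succeq0$, let $\mathfrak m(R)$ be the infimum of $z^\top Rz$ over all $z=(s_p\pi_p)_p$. Here $\pi_p$ is a probability vector on sequence $p$, and the real numbers $s_p$ satisfy $\sum_ps_p^2\ge1$.

The function $\mathfrak m$ is homogeneous, superadditive and monotone in the semidefinite order. It satisfies $\mathfrak m(ARA^\top)\ge\mathfrak m(R)$ for block-diagonal row-stochastic $A$. It also satisfies $\mathfrak m(DRD)\ge t^2\mathfrak m(R)$ for diagonal $D\succeq tI$ with $t>0$.

Say that $\Sigma$ has *type* $(\nu,m)$ if
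$$\Sigma=vv^\top+R,\qquad \min_iv_i\ge\sqrt\nu,\qquad R\succeq0,\qquad\mathfrak m(R)\ge m.$$

Attention preserves the type. To see this, let $B$ equal $A$ with probability $\omega$ and $I$ otherwise. Then
$$\mathbb E[B\Sigma B^\top]\succeq(\mathbb EBv)(\mathbb EBv)^\top+\mathbb E[BRB^\top].$$
The entries of $\mathbb EBv$ are at least $\sqrt\nu$, and normalizing by $D\succeq I$ preserves both bounds.

A feedforward step turns type $(\nu,m)$ into type $(\psi(\nu),\psi'(\nu)m)$. Indeed, with $D_v=\operatorname{diag}(v)$, the Schur product theorem gives
$$\psi(\Sigma)\succeq\sum_j\psi_j\,v^{\circ j}(v^{\circ j})^\top+\sum_{j\ge1}j\psi_jD_v^{j-1}RD_v^{j-1}.$$
The second sum has $\mathfrak m\ge\psi'(\nu)m$. By Cauchy–Schwarz, the first dominates $v'v'^\top$, where $v'=\psi(\nu)^{-1/2}\sum_j\psi_j\nu^{j/2}v^{\circ j}$. The entries of $v'$ are at least $\sqrt{\psi(\nu)}$.

Thus $\Sigma_{2l}$ and $\Sigma_{2l+1}$ have a type $(\nu_l,m_l)$ with $\nu_1=\omega\kappa_0$ and $\nu_{l+1}=\psi(\nu_l)$. By (8), $1-\nu_l\le C/(1+\omega l)$. We have $\psi'(\nu_l)\ge1-C\omega(1-\nu_l)$, and also $\psi'(\nu_l)\ge1-\omega+\omega\kappa'(\omega\kappa_0)\ge c$. Hence
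$$\psi'(\nu_l)\ge e^{-C\omega/(1+\omega l)},\qquad m_l\ge L^{-C}m_1\quad(l\le L).$$

In the bidirectional case, (9) gives $m_1\ge L^{-C}$, which proves (b). In the causal case, apply the same argument to the representatives of $\mathcal P_{\rm col}$. They evolve as distinct sequences of length one.

**Step III: Proof of (a).** A correlation matrix of type $(\nu,m)$ has all entries at least $2\nu-1$. So all entries are nonnegative after $C/\omega$ sublayers.

Suppose that all entries within sequences are at least $t\ge0$. For $i,j$ in a sequence with first position $1$,
$$(A\Sigma A^\top)_{ij}\ge t+(1-t)A_{i1}A_{j1}.$$
The logits are bounded by a constant with probability at least $1/2$, so $\mathbb EA_{i1}A_{j1}\ge c$. Attention therefore multiplies $\delta^2$ by at most $1-c\omega$. By (8), feedforward steps do not increase $\delta$. This proves the first bound.

If $b$ is at most a given constant, then $E_l\le1+lb\le1+C\omega l$, and the second bound follows. Otherwise attention is bidirectional and $\omega\ge1/2$. Since $1-\omega=e^{-b}$, (7) and Gaussian moment bounds give
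$$\delta(\Sigma_{2l+2})\le\delta(\Sigma_{2l+1})\le C\big(e^{-b/2}\delta(\Sigma_{2l})+\delta(\Sigma_{2l})^3\big).$$
Apply Lemma 7, starting from a constant index at which the first bound makes $\delta$ small enough.

**Step IV: Proof of (c).** By (9), $\lambda(\Sigma_2;\mathcal P_{\rm opt})\ge L^{-C}$. Also $E\ge L\min\{b,2\}\ge\omega L$. If $\omega\le1/2$, each sublayer multiplies $\lambda$ by at least $1-\omega\ge e^{-2\omega}$, and (c) follows.

Now let $\omega>1/2$. By (T4), a feedforward step multiplies the least eigenvalue of every principal submatrix by at least $1-\kappa_0$.

For causal attention, order the distinct prefixes by length. On them, $A$ is triangular and row-stochastic. With probability at least $1/2$ its diagonal is at least $c$, and its inverse is then bounded. Each sublayer thus loses at most a constant factor. This suffices because $E\ge L/2$.

For bidirectional attention, take $i\ne j$ in one sequence and put $a^2=1-\Sigma_{ij}^2$. We claim that
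$$\mathbb E\|sf_i+tf_j\|^2\ge ca^6\qquad\text{whenever }s^2+t^2=1. \tag{10}$$
By symmetry, assume $s^2\ge1/2$. Write $q_i=\Sigma_{ij}q_j+az$, with $z$ standard Gaussian and independent of $(q_j,W_K)$. Let $f_i'$ be obtained from $f_i$ by replacing $z$ with an independent copy $z'$. Since $f_j$ depends only on $(q_j,W_K)$, taking conditional variances bounds the left side of (10) below by $\frac14\mathbb E\|f_i-f_i'\|^2$.

The two arguments of $\nabla\mathcal Z_i$ differ by $au$, where $u=W_K(z-z')/\sqrt r$ is rotation invariant. With probability at least $1/2$, both arguments and $u$ have norm at most $C$, and $|\langle u,x_i-x_j\rangle|\ge c\|x_i-x_j\|\ge ca$. On the segment between the arguments, all softmax weights are then at least $c$. Hence $\nabla^2\mathcal Z_i\succeq c(x_i-x_j)(x_i-x_j)^\top$ there. It follows that $\langle f_i-f_i',u\rangle\ge ca^3$, which proves (10).

Let $e^{-y_l}$ be the least value of $1-|(\Sigma_{2l})_{ij}|$ over distinct positions of a sequence. The residual term and (10) give
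$$y_{l+1}\le\min\{y_l+b,\ 3y_l\}+C.$$
Since $b\ge\log2$, induction gives $y_l+C/2\le C'E_l$. The same one-step estimate shows that $1-|(\Sigma_{2L-1})_{ij}|\ge e^{-C'E}$ within sequences. Across sequences, this quantity is at least $L^{-C}$ by Step II. Lemma 6, applied to the last feedforward step, proves (c). ∎

## Appendix C: The Network at Initialization

Let $\hat\Sigma_k=X_kX_k^\top/d$, $\hat\delta_k=\delta(\hat\Sigma_k)$ and $s_{k,i}^2=\|U_k(i)\|^2/d$, all evaluated at $\theta_0$.

**Lemma 2.** There is a constant $\gamma_0>0$ such that the following hold with probability at least $1-1/(2d)$.

- (a) All weight matrices have operator norm at most $C$, $|H_k|_\infty\le\log d$ for all $k$, and $\Phi_0\le C\log^2d$.
- (b) For Post-LN, $|\hat\Sigma_k-\Sigma_k|_\infty\le d^{-\gamma_0}$, $\ s_{k,i}\ge c$, and $|s_{k,i}^2-1|\le\omega\hat\delta_{k-1}^2+Cd^{-1/3}$.
- (c) For Pre-LN, $s_{k,i}^2\ge c(k+1)$ and $\lambda(\hat\Sigma_{2L};\mathcal P_{\rm opt})\ge c/L$.

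**Proof.** Part (a) follows from (T2) and Gaussian tail bounds.

Given the earlier sublayers, the units of sublayer $k$ are independent. Their outputs are sub-Gaussian by (5). Apply (T1) first over $W_k$ and then over $O_k$. Except with probability $Ce^{-cd^{1/3}}$, we obtain, entrywise,
$$\frac{U_kU_k^\top}d=\frac{S(U_{k-1})S(U_{k-1})^\top}d+\omega\,\mathcal G_k(\hat\Sigma_{k-1})+O\Big(d^{-1/3}\big(1+\|S(U_{k-1})\|/\sqrt d\big)\Big). \tag{11}$$

For Pre-LN, sum (11) over $k$. Each $\mathcal G_k$ is positive semidefinite with diagonal in $[c,1]$, and the total error is $O(L^{3/2}d^{-1/3})$. The term $k=2$ is bounded below by (9) with $\omega=1/2$. This gives (c).

For Post-LN, the diagonal of $\mathcal G_k(\hat\Sigma_{k-1})$ is at least $\max\{c,1-\hat\delta_{k-1}^2/2\}$. So (11) gives the bounds on $s_{k,i}$, together with
$$\hat\Sigma_k=\mathcal T_k(\hat\Sigma_{k-1})+O(d^{-1/3}).$$

The difference $\mathcal T_k(\Sigma)-\Sigma$ is a smooth function of $(\omega,\Sigma,\mathcal G_k(\Sigma))$ that vanishes at $\omega=0$. Hence $\mathcal T_k$ is $(1+C\omega)$-Lipschitz in $|\cdot|_\infty$. Let $k_1=\lceil\gamma'\log d/\omega\rceil$, with $\gamma'$ a small constant. For $k\le k_1$,
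$$|\hat\Sigma_k-\Sigma_k|_\infty\le CLd^{-1/3}(1+C\omega)^{k_1}\le d^{-1/4}.$$

If $k_1<2L$, Lemma 1(a) shows that $\delta(\Sigma_{k_1})$ and $\hat\delta_{k_1}$ are at most $d^{-c}$. By Step III, each later sublayer increases $\hat\delta^2$ by at most $Cd^{-1/3}$. So both diameters stay below $d^{-c'}$.

Feedforward steps are $1$-Lipschitz, since $|\psi'|\le1$. Attention steps satisfy $|\mathcal T_k(\Sigma)-\Sigma|_\infty\le C\delta(\Sigma)$, since $\|f_i-x_i\|\le\delta(\Sigma)$. The later sublayers therefore add at most $CL(d^{-c'}+d^{-1/3})$ to the error, which proves (b). ∎

Set $\tau=d^{-\gamma}$ with $\gamma=\min\{\gamma_0/8,1/20\}$. For Post-LN, Lemmas 1 and 2 give
$$\hat\delta_k\le\delta(\Sigma_k)+2\tau^4,\qquad\sum_k\omega\hat\delta_k\le C. \tag{12}$$

In the rest of this appendix, matrices are restricted to one sequence. Let $\mathsf N_k'$ and $S_k'$ be the derivatives of $\mathsf N$ and $S$ at $U_{k-1}$. For $\xi\in\mathbb R^{M\times d}$, define
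$$I_k\xi=(\mathsf N_k'\xi)W_k,\qquad T_k\xi=S_k'\xi+\sqrt\omega\,D_k(I_k\xi)\,O_k,\qquad T_{m,j}=T_m\cdots T_{j+1}.$$
We use two choices of $D_k$, each acting unit by unit.

- The *tangent system* has $D_k=Dg_k(H_k)$.
- The *difference system* is used for Post-LN only, and acts on matrices with zero first row. It has the same $D_k$ for even $k$. On a head, $D_k(\dot Q,\dot K,\dot V)=(\Delta A_0)\dot V$.

Put $\chi=0$ for bidirectional attention and $\chi=1-1/M$ for causal attention. Let $\varrho^2=1-\omega+\omega\chi^2$, so that $\varrho\le e^{-cb}$. Call a coordinate projection *sparse* if it keeps the columns of at most $\tau^2d$ units.

**Lemma 3.** With probability at least $1-1/d$, the conclusions of Lemma 2 hold, and so do the following, for all sequences, both systems and all $j<m$.

- (a) $\|T_{m,j}\|_{\rm op}\prec1$. In the difference system, $\|T_{m,j}\|_{\rm op}\prec\varrho^{\lfloor(m-j)/2\rfloor}$, with $0^0=1$.
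- (b) If $j\ge1$, then $\|\Pi I_mT_{m-1,j}((\Pi'Z)O_j)\|\prec\tau\|Z\|$ for all sparse $\Pi,\Pi'$ and all $Z$.

**Proof.** Let $|\xi|$ denote the largest row norm. Condition on the sublayers before $k$, fix $\xi$, and put $\eta=\mathsf N_k'\xi$ and $Z=D_k(\eta W_k)$. Then $\eta(i)\perp X_{k-1}(i)$ and $\|\eta(i)\|\le\|\xi(i)\|/s_{k-1,i}$. We have $\mathbb E\|Z(i)\|^2\le e_k|\eta|^2$, with $e_k$ as follows.

- For even $k$, $e_k=1$. Indeed, $X_{k-1}(i)W_k$ and $\eta(i)W_k$ are independent, and $\mathbb E\phi'^2=1$.
- For odd $k$ in the tangent system, $e_k=1+C\hat\delta_{k-1}$. This follows from (6), Hölder's inequality and $|A_0\eta|\le|\eta|$.
- For odd $k$ in the difference system, $e_k=\chi^2$, because $\eta(1)=0$.

The quantity $\|Z(i)\|^2$ is a sum of independent terms, one per unit. Multiply the term of unit $h$ by the indicator of $|H_k^h|_\infty\le\log d$. This does not increase its mean, and it changes nothing on the event of Lemma 2. By (5), each truncated term has sub-exponential norm $\prec|\eta|^2/d$.

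Apply (T1) over $W_k$ and then over $O_k$, with relative error $1/L$. Here either $e_k\ge1/4$ or $Z=0$. On the event of Lemma 2, and outside an event of probability $\exp(-d/\Lambda^C)$,
$$|T_k\xi|^2\le(1+1/L)^2\big(|S_k'\xi|^2+\omega e_k|\eta|^2\big).$$

For Pre-LN, the last factor is at most $(1+C/k)|\xi|^2$, so the product of the gains is at most $L^C$. For Post-LN, it is at most $(1-\omega+\omega e_k)|\xi|^2/\min_is_{k-1,i}^2$. By (12) and Lemma 2(b), the product of the gains is then at most $C$. In the difference system, there is an extra factor $\varrho^2$ for each odd $k$. Thus (a) holds for any one fixed vector, except with probability $\exp(-d/\Lambda^{C'})$.

Split the coordinates of the domain into $\prec1$ groups, each of size at most $d/(4\Lambda^{C'})$. The unit sphere of a group has a $1/2$-net with at most $5^{d/(4\Lambda^{C'})}$ points. A union bound controls $T_{m,j}$ on every group, and summing over the groups proves (a).

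For (b), fix $\Pi,\Pi'$ and condition on the sublayers before $m$. As $Z$ varies, the rows of $\mathsf N_m'T_{m-1,j}((\Pi'Z)O_j)$ span a space of dimension at most $C\tau^2d$. Restrict $W_m$ to this space and to the columns kept by $\Pi$. The result is a Gaussian matrix with both dimensions at most $C\tau^2d$. By (T2), its norm is at most $C\tau\log d$, except with probability $2\exp(-\tau^2d\log^2d/2)$. There are at most $(d+1)^{2\tau^2d}$ pairs $\Pi,\Pi'$. A union bound and (a) finish the proof. ∎

All remaining arguments are deterministic on the event of Lemma 3.

## Appendix D: The Network Near Initialization

A change of parameters can alter a few units substantially. Lemma 3(b) shows that such units in different sublayers barely interact, which prevents errors from growing exponentially with depth.

Call a step $\xi_{k-1}\mapsto\xi_k$ *admissible with forcing* $f\ge0$ if there are matrices $\zeta,G$ and numbers $a_h\ge0$ such that
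$$\|\zeta-I_k\xi_{k-1}\|+\|\xi_k-S_k'\xi_{k-1}-\sqrt\omega\,GO_k\|\prec\tau\|\xi_{k-1}\|+f, \tag{13}$$
$$\|G^h-(D_k\zeta)^h\|\prec\min\{1,a_h\}\,\|\zeta^h\|,\qquad\sum_ha_h^2\le\tau^4d. \tag{14}$$
In the difference system, all these matrices must have zero first row.

**Lemma 4.** If the steps $j+1,\dots,m$ are admissible with forcing $f$, then $\|\xi_m\|\prec\|\xi_j\|+f$. In the difference system with $f=0$ and $m-j=2\bar l\ge6$,
$$\|\xi_m\|\prec(\varrho^{\bar l-2}+\tau)\|\xi_j\|.$$

**Proof.** Let $\Pi_k$ keep the units with $a_h>\tau$ at step $k$. It is sparse by (14). Put $Z_k=\sqrt\omega\,\Pi_k(G-D_k\zeta)$. Since $\|D_k\|_{\rm op}\prec1$, we can write $\xi_k=T_k\xi_{k-1}+Z_kO_k+r_k$, where
$$\|r_k\|\prec\tau\|\xi_{k-1}\|+f,\qquad\|Z_k\|\prec\|\Pi_kI_k\xi_{k-1}\|+\tau\|\xi_{k-1}\|+f.$$
Unrolling the recursion gives
$$\xi_k=T_{k,j}\xi_j+\sum_{i=j+1}^kT_{k,i}(Z_iO_i+r_i). \tag{15}$$

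Let $x=\max_k\|\xi_k\|$ and $z=\max_k\|Z_k\|$. Lemma 3(a) gives $x\prec\|\xi_j\|+z+\tau x+f$. Inserting (15) into $\Pi_kI_k\xi_{k-1}$ and using Lemma 3(b) gives
$$\|Z_k\|\prec\|T_{k-1,j}\|_{\rm op}\|\xi_j\|+\tau(x+z)+f. \tag{16}$$
Hence $x+z\prec\|\xi_j\|+f+\tau(x+z)$. The last term can be absorbed, which proves the first claim.

For the second claim, substitute (16) into (15) at the final index $m$. Then use $x+z\prec\|\xi_j\|$ and $\|T_{m,k}\|_{\rm op}\|T_{k-1,j}\|_{\rm op}\prec\varrho^{\bar l-2}$. ∎

Let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le d^{-1/5}\}$. A tilde marks a quantity evaluated at $\theta$.

**Lemma 5.** Let $\theta\in\mathcal B$.

- (a) For all $k$, $\|\tilde U_k-U_k\|+\|\tilde H_k-H_k\|\prec\sqrt d\,\|\theta-\theta_0\|$.
- (b) Fix a constant $C_1$. If $\|\theta-\theta_0\|\le\Lambda^{C_1}/\sqrt d$, then $\|\nabla\Phi(\theta)\|\prec\sqrt d$ and $\|\nabla^2\Phi(\theta)\|_{\rm op}\prec d$.
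- (c) There are constants $c_1,C$ such that, for Post-LN with $E\ge C\log d$, every sequence satisfies $\|\Delta\tilde X_{2L}\|\le e^{-c_1E}$.

**Proof.** We treat one sequence at a time. Within distance $C\tau^3\sqrt d$ of $U_k$, all rows have norm at least $c\sqrt d$. In that region, the first and second derivatives of $\mathsf N$ are bounded by $C$ and $C/\sqrt d$. Note also that $\tau^3\sqrt d\ge d^{0.35}$ and $d^{-1/5}\le\tau$.

**Part (a).** Put $\xi_k=\tilde U_k-U_k$ and $f=\sqrt d\,\|\theta-\theta_0\|\le d^{0.3}$. Assume inductively that $\|\xi_i\|\le\tau^3\sqrt d$ for $i<k$. Take
$$\zeta=\tilde H_k-H_k,\qquad G=g_k(\tilde H_k)-g_k(H_k),\qquad a_h=\|\zeta^h\|.$$
Taylor's formula for $\mathsf N$ and the bound $\|g_k(\tilde H_k)\|\le C\sqrt d$ give (13) in the tangent system.

For the first part of (14), use Taylor's formula when $a_h\le1$, and the linear growth in (5) when $a_h>1$. The second part holds because $\|\zeta\|\le C(\|\xi_{k-1}\|+f)$. Since $\xi_0=0$, Lemma 4 gives $\|\xi_k\|\prec f$. This closes the induction.

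**Part (b).** By (a), $\|\tilde H_k-H_k\|\prec1$, so the first two derivatives of $g_k$ at $\tilde H_k$ are $\prec1$. Let $\xi_k$ be a tangent vector propagated by the network at $\theta$. Take
$$\zeta=(\tilde{\mathsf N}_k'\xi_{k-1})\tilde W_k,\qquad G=Dg_k(\tilde H_k)\zeta,\qquad a_h=\|\tilde H_k^h-H_k^h\|.$$
By (5), these steps are admissible with $f=0$. Hence every Jacobian $\partial U_m/\partial U_j$ at $\theta$ has norm $\prec1$.

Use the variable $\vartheta=\sqrt d\,\theta$. Each sublayer, and the readout, has first and second derivatives $\prec1$ as a function of $(U,\vartheta)$. Along a unit-speed line in $\vartheta$, the first derivative of $U_k$ follows the tangent recursion with inputs $\prec1$, so it is $\prec1$. The second derivative then follows the same recursion with inputs $\prec1$.

Thus $\|D_\theta F\|_{\rm op}\prec\sqrt d$ and $\|D_\theta^2F\|_{\rm op}\prec d$. By (a) and Lemma 2(a), $\|F-Y\|\prec1$. The claim follows.

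**Part (c).** Let $l_1$ be the first index with $E_{l_1-1}\ge C_2\log d$. Choose $C_2$ so that Lemma 1(a) gives $\delta(\Sigma_k)\le\tau^4$ for $k\ge2l_1-2$. Then $E_{l_1}\le9C_2\log d$, and the hypothesis on $E$ ensures $l_1<L$.

Put $\xi_k=\Delta\tilde U_k$. By (12), Lemma 2(b) and part (a), $\|\xi_k\|\le\tau^3\sqrt d$ for all $k\ge2l_1$. For $k>2l_1$, take
$$\zeta=\Delta\tilde H_k,\qquad G=\Delta g_k(\tilde H_k),\qquad a_h=\|\zeta^h\|+\|\tilde H_k^h-H_k^h\|.$$
We check admissibility in the difference system with $f=0$. The bounds on $\mathsf N$ give $\|\Delta\tilde X_{k-1}-\mathsf N_k'\xi_{k-1}\|\le\tau\|\xi_{k-1}\|$. By (7) and the boundedness of $\phi'$, $\|G\|\le C\|\zeta\|\le C\|\xi_{k-1}\|$. These two estimates give (13).

For a neuron, the first part of (14) follows from the bounds on $\phi'$ and $\phi''$. For a head, (7) gives
$$G^h-(D_k\zeta)^h=\big(\Delta(\tilde A-A_0)\big)(\Delta\tilde V).$$
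Now (6) applies, since $\|\tilde H_k^h\|\prec1$ when $a_h\le1$. Finally, $\sum_ha_h^2\le C\tau^6d$.

Choose $\bar l=3+\lceil C\log d/b\rceil$ so that $\varrho^{\bar l-2}\le\tau$. By Lemma 4, every stretch of $\bar l$ blocks after block $l_1$ multiplies $\|\xi\|$ by at most $\tau^{1/2}$. A shorter stretch multiplies it by a factor $\prec1$.

If $b\le\log d$, then $\bar l\le C\log d/b$. By (2), $b(L-l_1)\ge E-E_{l_1}$. Therefore
$$\|\xi_{2L}\|\le d^2e^{-cb(L-l_1)}\le d^2e^{-c(E-E_{l_1})}\le e^{-c'E}.$$

If $b>\log d$, then attention is bidirectional and $\bar l\le C$. So $\|\xi_{2l_2}\|\le1/d$ for some $l_2=l_1+O(1)$. Here $E_{l_2}\le C'\log d$, and the hypothesis on $E$ ensures $l_2\le L$. By (7),
$$\|\xi_{2l+2}\|\le C\big(e^{-b/2}\|\xi_{2l}\|+\|\xi_{2l}\|^3\big)\qquad(l\ge l_2).$$
Lemma 7 again gives $\|\xi_{2L}\|\le e^{-c'E}$.

In both cases, $\|\Delta\tilde X_{2L}\|\le C\|\xi_{2L}\|$ completes the proof. ∎

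## Appendix E: Proofs of Theorems 1 and 2 and Corollary 1

We prove the two theorems together. For Theorem 1, take $\mathcal P=\mathcal P_{\rm opt}$, $\varepsilon=0$ and $t_{\max}=\infty$. For Theorem 2, take $\mathcal P=\mathcal P_{\rm col}$, $\varepsilon=d\sqrt P\,e^{-c_1E}$ and $t_{\max}=e^{cE}$. In the second case, choose $c$ small enough that $d\le e^{cE}$ implies the hypothesis of Lemma 5(c) and the bound $t_{\max}\varepsilon\le1/d$.

Write $X=\tilde X_{2L}$. Let $X^\flat$ consist of its rows at the representatives of $\mathcal P$, and let $J$ be the indicator matrix of the classes. Lemmas 1, 2 and 5 show that, on $\mathcal B$,
$$\|X-JX^\flat\|\le\varepsilon/d,\qquad\lambda_{\min}(X^\flat X^{\flat\top})\ge\alpha. \tag{17}$$
Here $\alpha=d(Le^E)^{-C}$ for Theorem 1, and $\alpha=dL^{-C}$ for Theorem 2. The second bound uses the fact that $XX^\top/d$ changes by $\prec d^{-1/5}$ on $\mathcal B$.

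**Step I: A gradient inequality above the plateau.** Let $\bar Y$ hold the class means of the labels, and set $\Psi=\frac12\|J(X^\flat W_U-\bar Y)\|^2$. Then
$$\tfrac12\|JX^\flat W_U-Y\|^2=\Phi_{\mathcal P}+\Psi.$$
Since $J^\top J$ is diagonal with entries at least $1$,
$$\|(JX^\flat)^\top(JX^\flat W_U-Y)\|^2=\|X^{\flat\top}J^\top J(X^\flat W_U-\bar Y)\|^2\ge2\alpha\Psi.$$

Consider $\theta\in\mathcal B$ with $\Phi(\theta)\le\Phi_0$. Then $\|F-Y\|\prec1$, $\|X\|\le C\sqrt d$ and $\|W_U\|_{\rm op}\le C$. Replacing $X$ by $JX^\flat$ in $\Phi$ and in $\nabla_{W_U}\Phi=X^\top(F-Y)$ gives
$$|\Phi-\Phi_{\mathcal P}-\Psi|\le\varepsilon,\qquad\|\nabla\Phi\|\ge\sqrt{2\alpha\Psi}-\varepsilon.$$

Put $\Phi_*=\Phi_{\mathcal P}+2\varepsilon$. If $\Phi>\Phi_*$, then $\Psi\ge\Phi-\Phi_*+\varepsilon$. It follows that $\varepsilon\le\sqrt\Psi\le(\sqrt2-1)\sqrt{\alpha\Psi}$. For all the $\theta$ under consideration, we conclude that
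$$\Phi\ge\Phi_*-3\varepsilon,\qquad\|\nabla\Phi\|^2\ge\alpha(\Phi-\Phi_*)_+. \tag{18}$$

**Step II: Descent runs stay in the ball.** Choose $C_1$ so that $R_0=\Lambda^{C_1}/\sqrt d$ satisfies
$$\frac{4\sqrt{\Phi_0}}{\sigma\sqrt\alpha}+\sqrt{\frac6{\sigma d}}\le\frac{R_0}2.$$
We show by induction that a descent run has total length at most $R_0/2$ up to time $t_{\max}$.

Write $\ell_s=\|\theta_{s+1}-\theta_s\|$. By (4),
$$\ell_s^2\le d^{-1/2}(\Phi_s-\Phi_{s+1})/\sigma. \tag{19}$$
In particular, $\ell_s\prec d^{-1/4}$. If the claim holds up to time $t-1$, then $\theta_t\in\mathcal B$, so (18) holds at $\theta_0,\dots,\theta_t$.

Let $u_s=(\Phi_s-\Phi_*)_+$, and write $\Phi_s-\Phi_{s+1}=(u_s-u_{s+1})+w_s$. The number $w_s\ge0$ is the part of the decrease that takes place below $\Phi_*$. By (18), $\sum_{s<t}w_s\le3\varepsilon$. There are two kinds of nonzero steps.

- If $w_s\le u_s-u_{s+1}$, then $u_s>0$, and (4) and (18) give
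$$\ell_s\le\frac{2(u_s-u_{s+1})}{\sigma\sqrt{\alpha u_s}}\le\frac{4(\sqrt{u_s}-\sqrt{u_{s+1}})}{\sigma\sqrt\alpha}.$$
- Otherwise, (19) gives $\ell_s^2\le2w_s/\sigma$.

Telescope over the first kind and apply Cauchy–Schwarz to the second. This yields
$$\sum_{s<t}\ell_s\le\frac{4\sqrt{\Phi_0}}{\sigma\sqrt\alpha}+\sqrt{\frac{6t\varepsilon}\sigma}\le\frac{R_0}2,$$
which closes the induction. Statement 1 of Theorem 2 now follows from (17) and (18).

**Step III: GD is a descent run.** Suppose that GD satisfies (4) up to time $t$. Then $\|\theta_t-\theta_0\|\le R_0/2$. Let $\mu\le d^{-1}\Lambda^{-C}$ with $C$ large. By Lemma 5(b), the next step stays in the ball of radius $R_0$, and $\mu\|\nabla^2\Phi\|_{\rm op}\le1$ on that ball. Hence
$$\Phi_t-\Phi_{t+1}\ge\tfrac\mu2\|\nabla\Phi(\theta_t)\|^2,$$
and (4) holds for this step too. By (18), $u_{t+1}\le(1-\mu\alpha/2)u_t$.

This proves statement 2 of Theorem 2 and the rate in Theorem 1. In Theorem 1 the whole path has finite length, so $\theta_t$ converges. Its limit has loss $\Phi_{\rm opt}$ and is a global minimizer. ∎

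**Proof of Corollary 1.** For the upper bound, take the least width that satisfies the lower bounds on $d$ in both theorems, and the largest step size allowed by Theorem 1. By Step III, GD is a descent run. It reaches the target in $(Le^E)^{O(1)}$ steps.

For the lower bound, suppose that $d\le e^{cE}$ and $t\le e^{cE}$. With probability greater than $1/2$, Theorem 2 keeps every descent run above $\Phi_{\rm col}-e^{-cE}\ge\Phi_{\rm col}-L^{-C}$. For large $L$, this exceeds the target. Every successful pair therefore has $d^2t>e^{cE}$.

Finally, $E=1+Lb$ when $b\le2$, and $E\ge2L$ otherwise. Thus $E=O(\log L)$ exactly when $b=O(\log L/L)$. For either kind of attention, this means $\beta^2=\Omega(L/\log L)$. ∎

## Appendix F: Technical Tools

We use four standard facts. The first two are in [21, Theorems 2.8.1 and 7.3.1, Corollary 7.3.3].

- **(T1) Bernstein's inequality.** A sum of $N$ independent variables with sub-exponential norms at most $B$ deviates from its mean by more than $u$ with probability at most $2\exp(-c\min\{u^2/(NB^2),u/B\})$.
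- **(T2) Gaussian matrices.** An $N_1\times N_2$ standard Gaussian matrix has operator norm at most $\sqrt{N_1}+\sqrt{N_2}+u$ with probability at least $1-2e^{-u^2/2}$.
- **(T3) Gaussian interpolation.** Let $f$ be $C^2$ with polynomially bounded derivatives. Along a segment of covariance matrices $\Sigma(s)$, one has $\frac d{ds}\mathbb E_{\mathcal N(0,\Sigma(s))}f=\frac12\sum_{i,j}\Sigma_{ij}'(s)\,\mathbb E\,\partial_i\partial_jf$.
- **(T4) Schur's theorem.** Entrywise products of positive semidefinite matrices are positive semidefinite. Consequently, $\lambda_{\min}(\Sigma^{\circ j})\ge\lambda_{\min}(\Sigma)$ for every correlation matrix $\Sigma$ and every $j\ge1$.

**Lemma 6.** Let $\Sigma$ be an $N\times N$ correlation matrix with $1-|\Sigma_{im}|\ge\epsilon$ for all $i\ne m$. Then $\lambda_{\min}(\Sigma^{\circ j})\ge\epsilon^{N-1}/N$ for every $j\ge N$.

**Proof.** Write $\Sigma$ as the Gram matrix of unit vectors $x_m$. Given a unit vector $z$, choose $i$ with $z_i^2\ge1/N$. For each $m\ne i$, choose a unit vector $u_m\perp x_m$ with $\langle u_m,x_i\rangle\ge\sqrt\epsilon$. Pair $\sum_mz_mx_m^{\otimes j}$ with the unit tensor $x_i^{\otimes(j-N+1)}\otimes\bigotimes_{m\ne i}u_m$. Only the term $m=i$ survives, so $z^\top\Sigma^{\circ j}z\ge\epsilon^{N-1}/N$. ∎

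**Lemma 7.** Let nonnegative numbers satisfy $x_{l+1}\le B(e^{-b/2}x_l+x_l^3)$ for $l\ge j$, where $B\ge1$ and $b\ge4\log(2B)$. Suppose that $\sqrt{2B}\,x_j\le e^{-aE_j}$ for some $a\in(0,1/4]$. Then $\sqrt{2B}\,x_l\le e^{-aE_l}$ for all $l\ge j$.

**Proof.** The numbers $y_l=\sqrt{2B}\,x_l$ satisfy $y_{l+1}\le\max\{e^{-b/4}y_l,\ y_l^3\}$. The claim follows by induction from (2). ∎
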